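# Ellipsoidal Formations in Rank-Based Coverage Control: Global and Local Optima at Large Neighborhood Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based coverage control gives an agent the weight $e^{-R/\lambda}$ at each point to which $R$ other agents are closer. For large $\lambda$, the $n$ agents crowd around the center of information. This paper determines the shape of the crowd as $n$ and $\lambda/n$ tend to infinity. In dimension at most three, for every density on a bounded convex environment, the rescaled global minimizers converge to a linear image of the uniform measure on the two-sphere. The team therefore forms a segment, a filled ellipse or a hollow ellipsoid, whose axes solve a concave program. Local minimizers are studied in dimension at least two, for continuous densities that vanish on no entire hyperplane through the center. Asymptotically, each achieves at least $3\pi^2/32>0.92$ of the optimal cost reduction. They converge to the ellipsoidal formation itself for radially symmetric densities in dimensions two and three, and for planar densities satisfying a convexity condition. If a strip through the center is void of information, the fraction can be arbitrarily small.

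## I. Introduction

Coverage control places a team of agents in an environment so that an information density is sensed well. The standard controller moves each agent toward the centroid of its Voronoi cell [2]. An agent whose cell contains no information does not move.

In [1], Faghihi et al. address this difficulty with a ranking function. Every point attracts every agent, with a weight that decays exponentially in the agent's distance rank. The decay length $\lambda$ is gradually reduced to zero. The authors observe that a large $\lambda$ concentrates the agents at the center of information, and they alter the schedule in unknown environments to avoid this. Their observation raises a question: *what formation does the concentrated team take, and how does it depend on the environment?*

The cost in [1] coincides with the neural gas energy introduced for vector quantization in [3]. In [4], it is minimized by alternating between ranks and positions. A large $\lambda$ is commonly said to smooth the cost and avoid local optima; see, for example, [5]. We know of no earlier description of the minimizers in this regime, or of a bound on its local optima.

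We show that the limiting cost is an interaction energy with quadratic attraction and anisotropic repulsion. In [6], planar energies with repulsion of order $|y|^{-s}$, $0<s<2$, or with logarithmic repulsion, are shown to have elliptical minimizers under a Fourier positivity condition. We borrow from that work the idea of decomposing the energy into one-dimensional projections. In [7], ellipsoids are obtained in dimension $d$ for $s\in[d-3,d)\cap(0,5]$. Our kernel has $s=-1$, outside both ranges, and the density that generates it need only be integrable. For isotropic kernels the global minimizers are known [8].

In [9], rotation invariance is used to prove radial symmetry of continuum local minimizers, and uniqueness follows for a class of radial kernels. Our kernels need not be radial. Our local minimizers are also finite configurations, which may be optimal only in neighborhoods that shrink as $n$ grows.

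The contributions concern the limit $n\to\infty$, $\lambda/n\to\infty$:

1. For $d\le3$ and every density, globally optimal teams form a possibly degenerate ellipsoid, with an explicit error bound (Theorem 1). An exact criterion decides when it is a segment (Theorem 2).
2. For $d\ge2$ and continuous densities with no empty hyperplane through the center, every local optimum achieves at least $3\pi^2/32$ of the optimal cost reduction. Under an additional symmetry or convexity condition in dimension two or three, every local optimum has the ellipsoidal limit (Theorem 3).
3. Without the hyperplane condition, no positive fraction is guaranteed (Theorem 4).

Section II fixes the notation and Section III states the problem. Section IV treats global and then local optima. Section V gives examples and limitations, and Section VI concludes.

## II. Notations and Preliminaries

The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. Let $\mathcal P$ be the weakly compact set of probability measures on the closed unit ball of $\mathbb R^d$. For $\mu\in\mathcal P$, put $m(\mu)=\int|y|^2d\mu$, and let $\mu_q$ be the image of $\mu$ under $y\mapsto q\cdot y$.

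Let $\nu$ be a compactly supported law on $\mathbb R$, with distribution function $F$ and independent samples $Z,Z'$. One quarter of its Gini mean difference is

$$\Gamma(\nu)=\tfrac14\mathbb E|Z-Z'|=\tfrac12\int F(1-F)\,dz=\int_0^1(s-\tfrac12)F^{-1}(s)\,ds.\tag{1}$$

The Wasserstein distance $W_2$ on the line is the $L^2$ distance between quantile functions. If $U_b$ is the uniform law on $[-b,b]$, expanding the square gives

$$W_2^2(\nu,U_b)=\mathbb EZ^2-4b\,\Gamma(\nu)+b^2/3.\tag{2}$$

Two classical facts will be used.

- **(F1)** If $\xi$ is uniform on the unit sphere of $\mathbb R^3$, then $v\cdot\xi$ has law $U_{|v|}$. This is Archimedes' theorem.
- **(F2)** If $\mu,\mu'\in\mathcal P$ satisfy $\mu_q=\mu'_q$ for all $q$ in a set of positive volume, then $\mu=\mu'$. Indeed, their characteristic functions are real analytic and agree on that set.

## III. Problem Formulation

Let $Q\subset\mathbb R^d$ be compact and convex. Let $\phi\ge0$ be an integrable density on $Q$, extended by zero, and write $d\Phi=\phi(q)\,dq$. After translation and scaling, we may assume

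$$\int d\Phi=1,\qquad \int q\,d\Phi=0,\qquad Q\subset\{|q|\le1\}.$$

The origin is the *center of information*. It is an interior point of $Q$.

**Definition 1 (Ranking cost).** For $P=(p_1,\dots,p_n)\in(\mathbb R^d)^n$, let $R_i(q)$ be the number of agents closer to $q$ than agent $i$, with ties broken by index. The cost of [1] is

$$\hat H(P)=\frac12\sum_{i=1}^n\int e^{-R_i(q)/\lambda}\,|q-p_i|^2\,d\Phi .\tag{3}$$

The controller of [1] is gradient descent on (3). Here $\lambda$ is held fixed. A configuration is *globally* or *locally optimal* if it is a global or local minimizer of $\hat H$. Global minimizers exist because $\hat H$ is continuous and coercive.

**Remark 1.** In [1], tied agents receive equal ranks. This raises the cost when agents coincide and leaves it unchanged otherwise. By Lemma 4 below, both conventions have the same local minimizers. These lie in $Q^n$, since their agents are weighted centroids of $\phi$ (see the proof of Lemma 2).

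**Definition 2 (Formation).** Put $\beta=n/\lambda$ and $y_i=p_i/\beta$. The *formation* and the *normalized cost* of $P$ are

$$\mu_P=\frac1n\sum_i\delta_{y_i},\qquad E(P)=\frac{e^{(n-1)/(2\lambda)}}{n\beta^2}\big(\hat H(P)-\hat H(0)\big).$$

A *limiting formation* is a weak limit of formations of locally optimal configurations, along a sequence with $n\to\infty$ and $\beta\to0$.

Thus $-E(P)$ measures the cost reduction relative to placing all agents at the center. We assume $\beta\le1$ throughout. The problem is to identify the limiting formations and their costs.

## IV. Main Results

We first construct the ellipsoid. For a matrix $A\succeq0$, define

$$J(A)=\int\sqrt{q^{\mathrm T}Aq}\;d\Phi-\operatorname{tr}A .$$

**Lemma 1.** *The function $J$ has a unique maximizer $B$. With $b(q)=\sqrt{q^{\mathrm T}Bq}$ and $\tau=\operatorname{tr}B$, it is characterized among nonzero positive semidefinite matrices by*

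$$M:=\int\frac{qq^{\mathrm T}}{2b(q)}\,d\Phi\preceq I,\qquad \int b\,d\Phi=2\tau.\tag{4}$$

*Moreover, $J(B)=\tau\in(0,1/4]$.*

**Proof.** The function $J$ is continuous, and $J(A)\le\sqrt{\operatorname{tr}A}-\operatorname{tr}A\le1/4$. Hence a maximizer exists. Two distinct quadratic forms differ almost everywhere, so $J$ is strictly concave and the maximizer is unique. Since $J(tI)>0$ for small $t>0$, we have $B\ne0$, and $b>0$ almost everywhere.

The right derivative of $J(B+tvv^{\mathrm T})$ at $t=0$ is nonpositive. By monotone convergence this gives $M\preceq I$. Differentiating $J(tB)$ at $t=1$ gives the second condition.

Conversely, assume (4). Integrating $\sqrt{q^{\mathrm T}Aq}\le q^{\mathrm T}Aq/(2b)+b/2$ yields

$$J(A)\le\operatorname{tr}\big((M-I)A\big)+\tau\le\tau=J(B).\qquad\blacksquare$$

**Definition 3 (Ellipsoidal formation).** Suppose that $\operatorname{rank}B\le3$, and write $B=CC^{\mathrm T}$ with $C\in\mathbb R^{d\times3}$. The *ellipsoidal formation* $\alpha$ is the law of $C\xi$, where $\xi$ is uniform on the unit sphere of $\mathbb R^3$.

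By (F1), $\alpha_q=U_{b(q)}$ for every $q$. In rank one, $\alpha$ is uniform on a segment. In rank two it fills an ellipse, with density proportional to $(1-y^{\mathrm T}B^{-1}y)^{-1/2}$ in the range of $B$. In rank three it is carried by the *surface* of an ellipsoid.

Next, define the weakly continuous functional

$$\mathcal E(\mu)=\tfrac12m(\mu)-\int\Gamma(\mu_q)\,d\Phi,\qquad\mu\in\mathcal P,$$

and put $r_i=(2i-1-n)/(2n)$ for $i=1,\dots,n$.

**Lemma 2.** *If $\mu_P\in\mathcal P$, then $|E(P)-\mathcal E(\mu_P)|\le\beta/2$. If $P$ is locally optimal, then $\mu_P\in\mathcal P$ and*

$$\big|\mathcal E(\mu_P)+\tfrac12m(\mu_P)\big|\le\beta.\tag{5}$$

**Proof.** The centered ranks $\rho_i(q)=(n-1-2R_i(q))/(2n)$ are a permutation of $r_1,\dots,r_n$. Expanding (3) and using $\int q\,d\Phi=0$ gives

$$E(P)=\int\frac1n\sum_i\Big[\frac{e^{\beta\rho_i}}2|y_i|^2-\frac{e^{\beta\rho_i}-1}{\beta}\,q\cdot y_i\Big]d\Phi.\tag{6}$$

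By the rearrangement inequality, the true ranks minimize the integrand of (3) over all permutations, as in [4]. They therefore also minimize the integrand of (6).

For $|x|\le\beta/2$ we have

$$|e^x-1|\le0.65\beta,\qquad |e^x-1-x|\le0.15\beta^2.\tag{7}$$

Suppose that all $|y_i|\le1$. For every permutation, the integrand of (6) is then within $\beta/2$ of $\frac1n\sum_i[\frac12|y_i|^2-\rho_i\,q\cdot y_i]$. By (1), the minimum of the latter over permutations is $\frac12m(\mu_P)-\Gamma((\mu_P)_q)$. This proves the first claim.

Now let $P$ be locally optimal. Freezing the ranks at $P$ gives a convex quadratic that dominates $\hat H$ and equals it at $P$. Hence $P$ minimizes this quadratic, so each agent is a weighted centroid:

$$y_i\int e^{\beta\rho_i}d\Phi=\int\frac{e^{\beta\rho_i}-1}{\beta}\,q\,d\Phi.\tag{8}$$

Applying (7) to $-x$ gives $|e^x-1|\le0.65\beta e^x$, so $|y_i|<1$. Substituting (8) into (6) gives

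$$E(P)=-\frac1{2n}\sum_i|y_i|^2\int e^{\beta\rho_i}d\Phi.$$

This is within $\beta/2$ of $-\frac12m(\mu_P)$, and (5) follows. $\blacksquare$

**Lemma 3.** *For every $\mu\in\mathcal P$,*

$$\mathcal E(\mu)+\frac\tau6=\frac12\int y^{\mathrm T}(I-M)y\,d\mu+\int\frac{W_2^2(\mu_q,U_{b(q)})}{4b(q)}\,d\Phi.\tag{9}$$

*In particular, $\mathcal E\ge-\tau/6$. If $\operatorname{rank}B\le3$, equality holds exactly at $\mu=\alpha$.*

**Proof.** Apply (2) to $\mu_q$, divide by $4b(q)$, and integrate using (4). This gives (9), whose right side is nonnegative.

Since $m(\alpha)=\tau/3$ and $\Gamma(U_b)=b/6$, we have $\mathcal E(\alpha)=-\tau/6$. Any other case of equality has $\mu_q=\alpha_q$ for $\Phi$-almost every $q$, and (F2) applies. $\blacksquare$

### A. Globally Optimal Configurations

**Theorem 1 (Ellipsoid law).** *Assume that $\operatorname{rank}B\le3$, which is automatic for $d\le3$. For $\lambda\ge n$, every globally optimal $P$ satisfies*

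$$\int W_2^2\big((\mu_P)_q,\alpha_q\big)\,d\Phi\le\frac{2n}{\lambda}+\frac1{6n}.\tag{10}$$

*As $n\to\infty$ and $\lambda/n\to\infty$, the formations $\mu_P$ converge weakly to $\alpha$, and $E(P)\to-\tau/6$.*

**Proof.** Draw $n$ independent points from $\alpha$, and let $\mu'$ be their empirical measure. By (1), $\mathbb E\,\Gamma(\mu'_q)=(1-1/n)b(q)/6$. Hence

$$\mathbb E\,\mathcal E(\mu')=-\frac\tau6+\frac{\tau}{3n}.$$

Compare $P$ with a realization whose energy is at most this mean. Two applications of Lemma 2 give

$$\mathcal E(\mu_P)+\frac\tau6\le\beta+\frac1{12n}.$$

Since $b\le\sqrt\tau\le1/2$ on $Q$, (10) follows from (9). Every weak limit has energy $-\tau/6$, so it equals $\alpha$ by Lemma 3. Lemma 2 then gives the limit of $E(P)$. $\blacksquare$

**Remark 2.** If $\phi>0$ near the center, then in Theorem 1 the distance of *every* rescaled agent to the solid ellipsoid tends to zero. To see this, let $y_i\to y$ along the sequence. For almost every $q$, the law $\alpha_q$ has no atoms, so $R_i(q)/n\to\alpha_q((q\cdot y,\infty))$. Passing to the limit in (8) and multiplying by $y$ gives

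$$|y|^2=\int\frac{|q\cdot y|\min\{|q\cdot y|,b(q)\}}{2b(q)}\,d\Phi\le y^{\mathrm T}My\le|y|^2.$$

Thus $|q\cdot y|\le b(q)$ near the origin, and by homogeneity everywhere. The claim follows because $b$ is the support function of the solid ellipsoid.

**Remark 3.** The bound $-\tau/6$ is attained only if $r=\operatorname{rank}B\le3$. Indeed, equality in (9) forces the polynomial identities $\mathbb E(q\cdot y)^2=b(q)^2/3$ and $\mathbb E(q\cdot y)^4=b(q)^4/5$. Let $w$ be the vector $B^{-1/2}y$ in the range of $B$. Averaging over directions gives $\mathbb E|w|^2=r/3$ and $\mathbb E|w|^4=r(r+2)/15$, and Jensen's inequality gives $r\le3$. Radially symmetric densities have $r=d$, so the rank hypothesis can fail in every dimension above three.

**Theorem 2 (Collapse to a segment).** *Let $e$ be a unit vector and $a=\int|q\cdot e|\,d\Phi$. The matrix $B$ has range $\mathbb Re$ if and only if*

$$\int\frac{qq^{\mathrm T}}{|q\cdot e|}\,d\Phi\preceq aI.\tag{11}$$

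*In this case, for each fixed $n$, the rescaled globally optimal positions converge as $\lambda\to\infty$, up to relabeling, to the equally spaced points $ar_ie$.*

**Proof.** For $B=c^2ee^{\mathrm T}$ with $c>0$, the second condition in (4) reads $c=a/2$. The first then becomes (11).

By Lemma 2, every limit of optimal formations minimizes $\mathcal E$ among the $n$-point empirical measures in $\mathcal P$. On the line, the quantile function of such a measure is constant on each interval $((i-1)/n,i/n)$. Its distance to $U_b$ is therefore minimized exactly by the points $2br_i$.

The configuration $ar_ie$ attains this minimum for every $q$. It also makes the first term of (9) vanish, because $e^{\mathrm T}Me=1$. Any minimizer must then have the same projections for $\Phi$-almost every $q$, and (F2) applies. $\blacksquare$

### B. Locally Optimal Configurations

Gradient descent need not reach a global minimizer. Local minimizers are studied under the following condition.

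**Assumption 1 (No empty hyperplane).** We have $d\ge2$, the restriction of $\phi$ to $Q$ is continuous, and $\phi$ does not vanish identically on any hyperplane through the center.

Under this assumption we reset $\phi$ to zero on $\partial Q$. The cost is unchanged, and $\phi$ becomes bounded and lower semicontinuous on $\mathbb R^d$.

The next lemma bounds the bisector terms that appear in [1, Lemma 4]. Second-order conditions of this kind were used in [10] to estimate the dimension of swarm equilibria.

**Lemma 4.** *In a locally optimal configuration the agents are distinct. Let $S_{ij}$ be the bisector of $p_i$ and $p_j$. Under Assumption 1, for every $i$,*

$$\frac1n\sum_{j\ne i}\frac1{|y_i-y_j|}\int_{S_{ij}}(q-p_i)(q-p_i)^{\mathrm T}\phi\,dS\preceq e^\beta I.\tag{12}$$

**Proof.** Fix all agents except $i$. As a function of $s=|q-p_i|^2$, the integrand of $2\hat H$ is continuous and piecewise linear. Its slope is $e^{-l/\lambda}$ when $l$ other agents are closer. Up to a term independent of $p_i$, it therefore equals

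$$s-\sum_{j\ne i}\gamma_j(q)\big(s-|q-p_j|^2\big)_+ .$$

Each $\gamma_j(q)$ is independent of $p_i$ and has the form $e^{-l/\lambda}-e^{-(l+1)/\lambda}$ with $l\le n-2$. Hence $\gamma_j\ge e^{-\beta}/\lambda$.

Replace $p_i$ by $p_i\pm tv$, where $|v|=1$. Put $w=v\cdot(q-p_i)$ and $\ell_j=|q-p_i|^2-|q-p_j|^2$. Then $s$ becomes $s\mp2tw+t^2$, and

$$(\ell_j-2tw+t^2)_++(\ell_j+2tw+t^2)_+-2(\ell_j)_+\ge(2t|w|-|\ell_j|)_+ .$$

The second difference of $\hat H$ is nonnegative for small $t>0$, so

$$\frac{e^{-\beta}}\lambda\sum_{j\ne i}\int(2t|w|-|\ell_j|)_+\,d\Phi\le2t^2.\tag{13}$$

If $p_j=p_i$, the $j$-th integral is a positive multiple of $t$, which is impossible.

Otherwise $|\ell_j|=2|p_i-p_j|\operatorname{dist}(q,S_{ij})$. Rescale the coordinate normal to $S_{ij}$ by $t$. Fatou's lemma gives

$$\liminf_{t\to0}\frac1{2t^2}\int(2t|w|-|\ell_j|)_+\,d\Phi\ge\frac1{|p_i-p_j|}\int_{S_{ij}}w^2\phi\,dS.$$

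Since $\lambda|p_i-p_j|=n|y_i-y_j|$, (12) follows from (13). $\blacksquare$

Define the even kernel

$$k(u)=\frac1{|u|}\int_{\{q\cdot u=0\}}b(q)^2\phi(q)\,dS,\qquad k(0)=\infty.$$

**Lemma 5.** *Under Assumption 1, $\operatorname{rank}B\ge2$, and $k$ is continuous away from zero and comparable to $1/|u|$. Every limiting formation $\mu$ satisfies*

$$\int\Gamma(\mu_q)\,d\Phi=m(\mu),\qquad k*\mu\le\tau\ \text{ on }\operatorname{supp}\mu.\tag{14}$$

**Proof.** Every hyperplane through the center contains a nonzero interior point of $Q$ where $\phi>0$. Hence $\int|q|^2|q\cdot e|^{-1}d\Phi=\infty$ for every unit vector $e$, and Theorem 2 excludes rank one. Consequently, $b>0$ almost everywhere on each such hyperplane.

For $|u|=1$ and $|p|\le1$, put

$$\Psi(u,c,p)=\int_{\{q\cdot u=c\}}b(q-p)^2\phi(q)\,dS.$$

This function is bounded. For small $|c|$ the hyperplane meets the interior of $Q$, so it meets $\partial Q$ in a set of zero surface measure. By dominated convergence, $\Psi$ is continuous for such $c$. Moreover, $\Psi(u,0,0)=k(u)>0$. This proves the claims about $k$.

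The first part of (14) is the limit of (5). For the second, multiply (12) by $B$ and take the trace. Each bisector lies within $\beta$ of the origin, and $|p_i|\le\beta$. Uniform continuity and positivity of $\Psi$ give, uniformly in $i$,

$$\frac1n\sum_{j\ne i}k(y_i-y_j)\le\tau+o(1).$$

The truncation $\min\{k,L\}$ is continuous, and its potential at $y_i$ is at most $\tau+o(1)+L/n$. Every point of $\operatorname{supp}\mu$ is a limit of points $y_i$. Pass to the limit along the sequence, and then let $L\to\infty$. $\blacksquare$

For some kernels the bound in (14) extends beyond the support. The following is a version of the Maria–Frostman maximum principle [12], proved by the classical approximation argument.

**Lemma 6.** *Suppose that $d=3$ and $k$ is a positive multiple of $1/|u|$, or that $d=2$ and $1/k$ is a norm. If $\mu\in\mathcal P$ and $k*\mu\le\tau$ on $\operatorname{supp}\mu$, then $k*\mu\le\tau$ everywhere.*

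**Proof.** We first show that, for nonzero $g\ge0$ in $C_c^\infty$, the function $f=k*g$ attains its maximum on $\operatorname{supp}g$. It is positive and vanishes at infinity. For $d=3$, it is harmonic outside $\operatorname{supp}g$, which suffices.

For $d=2$, polar coordinates express $k$ as a superposition of length measures on lines through the origin. Its Fourier transform is therefore $\hat k(\zeta)=2\pi k(\zeta^\perp)$, where $\zeta^\perp$ is $\zeta$ rotated by a right angle. Thus $1/\hat k$ is a norm. Every planar norm has the form $\pi\int_{S^1}|\zeta\cdot\omega|\,d\sigma(\omega)$ for a finite positive measure $\sigma$ [13, Section 3.5]. Fourier inversion gives

$$g(y)=\int_{S^1}\int_0^\infty\frac{2f(y)-f(y+t\omega)-f(y-t\omega)}{t^2}\,dt\,d\sigma(\omega).$$

At a maximum point of $f$ the right side is positive, so that point lies in $\operatorname{supp}g$.

Now put $T_r(y)=\int_{|y-y'|<r}|y-y'|^{-1}d\mu(y')$. On $\operatorname{supp}\mu$ the potential is finite, so $T_r\to0$ pointwise there as $r\to0$. By Egorov's theorem, there are increasing compact sets $K\subset\operatorname{supp}\mu$, with $\mu(K)\to1$, on each of which the convergence is uniform.

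If $\bar y$ is a point of $K$ nearest to $y$, then $|\bar y-y'|\le2|y-y'|$ for all $y'\in K$. The part of $T_r(y)$ coming from $K$ is therefore at most $2T_{2r}(\bar y)$. It follows that $f_K=k*(\mu|_K)$ is a uniform limit of truncated potentials, and so is uniformly continuous.

Apply the first step to mollifications of $\mu|_K$. In the limit, $\sup f_K=\sup_Kf_K\le\tau$. Monotone convergence in $K$ completes the proof. $\blacksquare$

**Theorem 3 (Local optima).** *Let Assumption 1 hold, and let $\mu$ be any limiting formation.*

*(a) In every dimension $d\ge2$,*

$$\frac{3\pi^2}{32}\cdot\frac\tau6\le-\mathcal E(\mu)\le\frac\tau6.$$

*Hence locally optimal configurations asymptotically achieve at least $3\pi^2/32$ of the optimal cost reduction.*

*(b) If $d\in\{2,3\}$ and $\phi$ is radially symmetric, or if $d=2$ and $1/k$ is convex, then $\mu=\alpha$.*

**Proof.** We express the $k$-energy through projections, as in Kaufman's argument [14, Chapter 9]. Let $\Lambda_\delta(t)=\delta^{-1}(1-|t|/\delta)_+$ and

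$$k_\delta(u)=\int\Lambda_\delta(q\cdot u)\,b(q)^2\,d\Phi.$$

The properties of $\Psi$ show that $k_\delta\to k$ away from zero and that $k_\delta$ is bounded by a fixed multiple of $k$. Thus, whenever the left side is finite,

$$\iint k(y-y')\,d\mu(y)\,d\nu(y')=\lim_{\delta\to0}\int b(q)^2\,\mathbb E\Lambda_\delta(Z_q-Z'_q)\,d\Phi,\tag{15}$$

where $Z_q\sim\mu_q$ and $Z'_q\sim\nu_q$ are independent. Also, (14) gives $\mathcal E(\mu)=-m(\mu)/2$. It remains to bound $m(\mu)$ from below.

*(a)* Take $\nu=\mu$. By (14), the left side of (15) is at most $\tau$.

Let $f$ and $F$ be the density and distribution function of $\mu_q*U_{\delta/2}$. Then $\mathbb E\Lambda_\delta(Z_q-Z_q')=\int f^2$. By (1) and the Cauchy–Schwarz inequality,

$$2\,\Gamma(\mu_q*U_{\delta/2})\int f^2\ge\Big(\int\sqrt{F(1-F)}\,f\,dz\Big)^2=\frac{\pi^2}{64}.$$

As $\delta\to0$, $\Gamma(\mu_q*U_{\delta/2})\to\Gamma(\mu_q)$. Apply Fatou's lemma in (15), and then Cauchy–Schwarz together with (4) and (14):

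$$\tau\ge\frac{\pi^2}{128}\int\frac{b(q)^2}{\Gamma(\mu_q)}\,d\Phi\ge\frac{\pi^2}{128}\cdot\frac{(2\tau)^2}{m(\mu)}.$$

Hence $m(\mu)\ge\pi^2\tau/32$, which is the lower bound. The upper bound is Lemma 3. By Lemma 2, the normalized costs along the sequence converge to $\mathcal E(\mu)$, while the optimal reduction is at most $\tau/6+\beta/2$.

*(b)* For radially symmetric $\phi$, uniqueness makes $B$ a multiple of $I$, so $k$ is a multiple of $1/|u|$. In the other case, $1/k$ is a norm. Lemma 6 therefore gives $k*\mu\le\tau$ everywhere.

Let $\nu$ be the law of $C\eta$, where $\eta$ is uniform in the unit *ball* of $\mathbb R^3$. Then $\nu_q$ has the continuous density $\frac3{4b}(1-z^2/b^2)_+$, with $b=b(q)$. By (15), Fatou's lemma and (4),

$$\tau\ge\frac34\int\Big(b-\frac{\mathbb EZ_q^2}{b}\Big)d\Phi=\frac32\Big(\tau-\int y^{\mathrm T}My\,d\mu\Big)\ge\frac32\big(\tau-m(\mu)\big).$$

Thus $m(\mu)\ge\tau/3$ and $\mathcal E(\mu)\le-\tau/6$. Lemma 3 gives $\mu=\alpha$. $\blacksquare$

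**Remark 4.** In three dimensions, the last step is closely related to the fact that balls minimize the second moment of equilibrium measure at given Newtonian capacity [11].

**Remark 5.** The planar condition in (b) requires no symmetry. Both $J$ and $k$ depend on $\phi$ only through the angular profile $\psi(\omega)=\int_{\mathbb R}t^2\phi(t\omega)\,dt$. If $\psi$ is $C^2$-close to a positive constant, uniqueness and compactness make $B$ close to a multiple of $I$. The restriction $h$ of $1/k$ to the unit circle is then $C^2$-close to a positive constant. Hence $h+h''>0$, and $1/k$ is convex.

The last theorem shows that zero information areas, which motivated the ranking function, can destroy the guarantee.

**Theorem 4 (Empty strip).** *Let $d=2$. Suppose that $\phi$ is even in each coordinate and vanishes for $|q_2|<\delta$, and put $a_j=\int|q_j|\,d\Phi$. For every $n$ and every $\beta<\delta$, the configuration*

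$$p_i=\big(0,\ a_2\tanh(\beta r_i)\big),\qquad i=1,\dots,n,$$

*is a strict local minimizer. As $n\to\infty$ and $\beta\to0$, it achieves at most the fraction $a_2^2/a_1^2$ of the optimal cost reduction.*

**Proof.** The agents are distinct and lie inside the strip. Hence $\rho_i=r_i$ on the upper part of the support of $\phi$, and $\rho_i=-r_i$ on the lower part. By compactness, these ranks persist under small displacements. Near this configuration, $\hat H$ is therefore a strictly convex quadratic. Its minimizer consists of the weighted centroids, which by symmetry are the stated points.

By Lemma 2, their normalized cost tends to $-a_2^2/24$. By Theorem 1, the optimal normalized cost tends to $-\tau/6$. Finally, $\tau\ge J(\operatorname{diag}(a_1^2/4,0))=a_1^2/4$. $\blacksquare$

Four small continuous bumps at the corners of a long rectangle make $a_2/a_1$ arbitrarily small.

## V. Examples and Discussion

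### A. Connected information areas

By uniqueness, $B$ inherits every orthogonal symmetry of $\phi$. A uniform density on a square or an equilateral triangle therefore produces a *disk*, of radius $\frac\beta4\int|q|\,d\Phi$ in the original coordinates. A uniform density on a cube produces a *hollow sphere*, of radius $\frac\beta6\int|q|\,d\Phi$.

The formation greatly exaggerates elongation. Let $\phi$ be uniform on an ellipse with semiaxes $1$ and $\varepsilon$. Then $B=\operatorname{diag}(b_1^2,b_2^2)$ has rank two by Lemma 5. Since (4) gives $\operatorname{tr}((I-M)B)=0$, we have $M=I$. With $\kappa=\varepsilon b_2/b_1$ and $\Delta=(\cos^2\theta+\kappa^2\sin^2\theta)^{1/2}$, the equation $M_{11}=M_{22}$ reads

$$\int_0^{\pi/2}\frac{\cos^2\theta}{\Delta}\,d\theta=\varepsilon^2\int_0^{\pi/2}\frac{\sin^2\theta}{\Delta}\,d\theta .$$

This forces $\kappa\to0$ as $\varepsilon\to0$. By the standard expansions of complete elliptic integrals, the two integrals equal $1$ and $\log(4/\kappa)-1$, up to $O(\kappa^2\log(1/\kappa))$. Therefore

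$$\frac{b_2}{b_1}\sim\frac4\varepsilon\,e^{-1-1/\varepsilon^2}.$$

In three dimensions the flattening can be complete. Let $\phi$ be uniform on a spheroid with semiaxes $1,1,\varepsilon$, where $\varepsilon\le1$. Take the candidate $\operatorname{diag}(c^2,c^2,0)$, with $c$ fixed by the second condition in (4). Spherical coordinates give $M=\operatorname{diag}(1,1,2\varepsilon^2)$. The formation is thus a flat disk exactly when $\varepsilon\le1/\sqrt2$. For larger $\varepsilon$, symmetry and Lemma 5 show that it is a hollow spheroid.

### B. Separated information areas

Consider two identical radial bumps in the plane, centered at $(\pm a,0)$ and supported in disks of radius at most $a$. The pair of truncated Gaussians simulated in [1] is of this type.

On the support, $|q|^2\le2a|q_1|$. For $e=(1,0)$, the matrix in (11) is therefore diagonal, with first entry $a$ and trace at most $2a$. Theorem 2 applies. For every $n$, as $\lambda\to\infty$, the optimal team lines up along the axis joining the bumps, with spacing asymptotic to $a/\lambda$.

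### C. Limitations and future work

The results describe optima at a fixed $\lambda\ge n$, and they become exact only as $\lambda/n\to\infty$. They do not describe the later cooling phase or bound the final Voronoi cost. The constant $3\pi^2/32$ is not claimed to be sharp. In particular, we have not decided whether Assumption 1 alone forces every limiting formation to equal $\alpha$ in dimensions two and three.

## VI. Conclusion

When a large team is concentrated by the ranking cost in at most three dimensions, its optimal formation retains only a center and one positive semidefinite matrix from the environment. The formation is a segment, a filled ellipse or a hollow ellipsoid, and all of its one-dimensional projections are uniform. For continuous densities with no empty hyperplane through the center, local optima asymptotically achieve more than 92% of the optimal cost reduction. An empty strip through the center can make them arbitrarily poor.
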